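# Independently Chosen Strategies Compose for Compatible Long-Run Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

In Updatable Strategy Logic (USL), an agent may be bound to several non-deterministic strategies at once. She plays in the intersection of their choices, and a priority rule applies when this intersection is empty. We ask whether the strategies can be chosen separately, each for its own goal, and still achieve all the goals when played together.

We show that they can, in every finite turn-based game with perfect information and for all prefix-independent ω-regular goals. Each such goal receives a computable strategy that depends only on the game and on that goal. Take any finite set of goals whose conjunction can be enforced from every state. Then the intersection of their strategies is empty only finitely often along a play, and the play satisfies all the goals, however these conflicts are resolved. No strategy is told which others are present, or how many. Conflicts cannot be avoided altogether, and finite memory does not suffice. The result fails without finiteness of the game, prefix-independence, ω-regularity or enforceability from every state.

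## 1 Introduction

In ATL\* [1] and Strategy Logic [14], an agent follows one strategy at a time. Chareton, Brunel and Chemouil [7, 8] introduced USL so that she can follow several. A strategy in USL allows a set of moves. Under the binders $(a\vartriangleright x_1)\cdots(a\vartriangleright x_k)$, agent $a$ plays a move allowed by all $k$ strategies if there is one. Otherwise there is a *conflict*, and the earlier bindings prevail. A goal is ensured when it holds on every play that remains possible.

What does this composition achieve? On the games considered here, the formula
$$\langle\!\langle x_1\rangle\!\rangle\langle\!\langle x_2\rangle\!\rangle(a\vartriangleright x_1)(a\vartriangleright x_2)(\varphi_1\wedge\varphi_2)$$
only says that $a$ can ensure $\varphi_1\wedge\varphi_2$, because its witnesses may be chosen with both goals in view. One would like to choose $x_1$ from $\varphi_1$ alone and $x_2$ from $\varphi_2$ alone. More generally, one would like a *library*, with one strategy per goal, from which any compatible selection can be bound together.

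Consider the structure $\mathcal M_1$ with two states, labelled $p$ and $\neg p$, where $a$ freely chooses the next state. Any two of the goals
$$\varphi_1:=\Box\Diamond p,\qquad \varphi_2:=\Box\Diamond\neg p,\qquad \varphi_3:=\Diamond\Box p\vee\Diamond\Box\neg p$$
can be achieved together, but not all three. No library serves the three pairs without a conflict (Proposition 2).

If conflicts are tolerated, the first two moves can be used as a vote. The first move decides between *always $p$* and *always $\neg p$*. The strategy for $\varphi_1$ allows only $p$, the one for $\varphi_2$ only $\neg p$, and the one for $\varphi_3$ both. The second move decides between the winner and *alternate for ever*. Again, a strategy insists on an option if it is the only one that suits its goal. Each pair of strategies then settles on a behaviour that suits both.

With infinitely many possible goals, such a vote would never end. Yet the strategy for $\varphi_3$ must eventually stop all changes of $p$, since it may be playing alone. Moreover, a strategy cannot tell whether a move that it left open was requested by a partner or picked by the environment. The environment can thus impersonate an endless sequence of partners.

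Our main result (Theorem 1) overcomes these difficulties for *long-run goals*, meaning prefix-independent ω-regular goals. These include all parity, Streett and Muller conditions, as well as $\Diamond\Box\varphi$ and $\Box\Diamond\varphi$ for every LTL formula $\varphi$.

> In every finite turn-based game, the long-run goals have a computable library with the following property. If finitely many goals can be jointly enforced from every state, then their strategies conflict only finitely often and ensure all the goals, whatever is played at the conflicts.

In particular, the strategies can be bound in USL in any order. On a strongly connected graph with no opponent, the hypothesis only asks that the goals be jointly satisfiable. In a general game, it is met by restricting the game to the joint winning region. That region is then all that the strategies know of each other.

Earlier approaches to composition give up part of this statement. The controllers of [13] are built one on top of another. The templates of [2] are recomputed when they conflict, and the method is incomplete. The closest work is decoupled planning [3], which treats graphs with no opponent and uses a random scheduler. We return to these works in the conclusion.

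Sect. 2 gives the definitions. Sect. 3 treats finite families of goals, and Sect. 4 proves the main result. Sect. 5 examines its hypotheses.

## 2 Games, goals and composition

**Definition 1 (Arenas and strategies).** An *arena* is a tuple $\mathcal M=\langle M,M_a,E,s_0\rangle$, where $(M,E)$ is a directed graph and $M_a\subseteq M$. Every state is reachable from $s_0$ and has a finite, non-empty set of successors. The set $M$ is finite unless stated otherwise.

- The agent moves at the states of $M_a$, and the environment moves elsewhere. A state is *branching* if it is in $M_a$ and has at least two successors.
- A *track* is a finite path from $s_0$, and its *time* is its number of steps. A *play* is an infinite path from $s_0$.
- A *strategy* maps each track ending in $M_a$ to a non-empty set of successors of its last state. It is *deterministic* if these sets are singletons. Its *outcomes* are the plays that always move within these sets.

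We also use strategies that start from another state, or after a given track. We fix an order on $M$ to make choices canonical.

An arena is a one-agent model in the sense of [7]. At a state of $M_a$, the choices are the non-empty sets of successors. At any other state, the only choice is the set of all successors.

**Definition 2 (Goals and compatibility).** A *goal* is a set $L\subseteq M^\omega$. It is *prefix-independent* if $uw\in L\Leftrightarrow w\in L$ for all $u\in M^*$ and $w\in M^\omega$. It is a *long-run goal* if it is also ω-regular.

Given goals $L_1,L_2,\dots$ and a finite set $F$ of indices, let $L_F=\bigcap_{i\in F}L_i$. The set $F$ is *compatible* if, after every track, the agent has a deterministic strategy ensuring that the play is in $L_F$.

For prefix-independent goals, compatibility means that $L_F$ can be enforced from every state. We identify an LTL formula with the goal it defines over a labelled arena. The following observation is used several times.

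$(\ast)$ *If $F$ is compatible, every play with finitely many visits to branching states is in $L_F$.*

Indeed, after the last such visit the play follows every strategy.

**Definition 3 (Libraries).** A *library* for the goals $L_1,L_2,\dots$ is a family of strategies $\mu_1,\mu_2,\dots$, called *modules*. Let $F$ be a non-empty finite set of indices.

- A track $\tau$ ending in $M_a$ is a *conflict* for $F$ if $\bigcap_{i\in F}\mu_i(\tau)=\emptyset$.
- An *$F$-play* is a play that moves within $\bigcap_{i\in F}\mu_i(\tau)$ after each prefix $\tau$ that ends in $M_a$ and is not a conflict. At a conflict, it may take any successor.

The library is *complete* if, for every compatible $F$, every $F$-play has finitely many conflicts and belongs to $L_F$.

The semantics of USL resolves conflicts in one particular way. It starts from the set allowed by the first binding. It then intersects it with the sets of the later bindings in turn, skipping any set that would make the result empty.

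**Proposition 1.** *Let $(\mu_i)$ be a complete library on a finite or infinite arena.*

1. *If $\{i_1,\dots,i_k\}$ is compatible and each $x_j$ denotes $\mu_{i_j}$, then every outcome of $(a\vartriangleright x_1)\cdots(a\vartriangleright x_k)$ satisfies $L_{i_1},\dots,L_{i_k}$.*
2. *If all finite prefixes of $i_1,i_2,\dots$ are compatible, then the corresponding infinite sequence of bindings has outcomes, and they satisfy every $L_{i_j}$.*

*Proof.* When the $k$ sets have a common move, the USL rule returns their intersection. So the outcomes in (1) are $\{i_1,\dots,i_k\}$-plays.

For (2), the sets obtained at a given track after $1,2,\dots$ bindings are finite, non-empty and decreasing. The infinite sequence of bindings allows their limit, which is non-empty. Its outcomes are outcomes of every finite prefix, so (1) applies. ∎

## 3 Finite families of goals

We first show why Definition 3 has to allow conflicts.

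**Proposition 2.** *In $\mathcal M_1$, every complete library for $\varphi_1,\varphi_2,\varphi_3$ has a conflict on some $F$-play with $|F|=2$.*

*Proof.* Suppose not. At a track that follows all three modules, their three sets then meet pairwise. Three pairwise intersecting subsets of a two-element set have a common element. By induction, some play follows all three modules. It satisfies $\varphi_1\wedge\varphi_2\wedge\varphi_3$, which is impossible. ∎

**Definition 4 (Tournaments).** A *tournament* is run on a finite non-empty list of *entries* known to all modules. Each module *approves* some of the entries. The first entry is the initial *holder*, and each further entry in turn meets the holder in a *duel*.

A duel takes place at the next branching state. The first successor stands for the holder and the second for the newcomer. A module that approves exactly one of the two entries allows only the corresponding move. Every other module allows both moves. The newcomer becomes the holder if and only if its move is played. The last holder is the *winner*.

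**Proposition 3.** *Consider a tournament on an $F$-play.*

1. *Once an entry approved by all modules of $F$ enters, there is no further conflict in the tournament. The winner, if the tournament ends, is approved by all of them.*
2. *If some entry is approved by at least one module of $F$ and the tournament ends, then so is the winner.*

*Proof.* Let $A(e)$ be the set of modules of $F$ that approve $e$. Consider a duel between $e$ and $e'$ with $A(e')\subseteq A(e)$. Every module of $F$ allows the move of $e$, so there is no conflict. If the inclusion is strict, some module allows only this move, so $e$ wins.

Hence an entry with $A(e)=F$ can lose only to another such entry. The same holds for entries with $A(e)\neq\emptyset$. ∎

**Proposition 4.** *Any finite family of goals $L_1,\dots,L_t$ has a complete library, with fewer than $2^{\max F}$ conflicts for each compatible $F$. This library can be started after any track. If the goals are ω-regular, its modules need only finite memory.*

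*Proof.* Run a tournament on the compatible sets $G\subseteq\{1,\dots,t\}$, listed by increasing $\sum_{i\in G}2^i$. Module $i$ approves the sets containing $i$. Afterwards, all modules follow the same deterministic strategy ensuring $L_G$, where $G$ is the winner.

A compatible set $F$ is an entry approved by all its modules, and fewer than $2^{\max F}$ entries precede it. Proposition 3 gives the bound on conflicts. It also gives $F\subseteq G$ if the tournament ends. If it does not end, $(\ast)$ applies.

For ω-regular goals, the final strategies can be chosen with finite memory [6]. ∎

The list of entries above may be very long. For parity goals on graphs it can be replaced by short lists. A *parity goal* assigns a priority to each state, and requires the largest priority seen infinitely often to be even.

**Proposition 5.** *Let $\mathcal M$ be strongly connected, with $n$ states and $M_a=M$. Its parity goals have a complete library whose modules use polynomial time per step and polynomial space. Every $F$-play with $F$ compatible is periodic after $O(n^3)$ steps, whatever the size of $F$.*

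*Proof.* If no state is branching, there is only one play. Otherwise a branching state occurs at least every $n$ steps.

Let $X_0=M$. For $k=0,\dots,n-1$, run a tournament on the states of $X_k$, and remove the winner to obtain $X_{k+1}$. A module approves $s$ if its priority for $s$ is odd and is maximal in the strongly connected component of $s$ in $X_k$.

Then run a tournament on all the components of $X_0,\dots,X_{n-1}$ that contain an edge. A module approves a component if its largest priority there is even. Finally, all modules take a fixed shortest path to the winner and repeat a fixed closed walk, of length at most $n^2$, that visits exactly its states. There are $O(n^2)$ duels in all.

Let $F$ be compatible, and let $Z$ be the set of states seen infinitely often on some play in $L_F$. Suppose that $Z\subseteq X_k$, and let $Y$ be the component of $X_k$ containing $Z$.

If some module of $F$ does not approve $Y$, then it approves a state of $Y$. By Proposition 3(2), the removed state $s$ is then approved by a module of $F$. If $s$ were in $Z$, the largest priority of that module in $Z$ would be odd. So $Z\subseteq X_{k+1}$.

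Since $X_n$ is empty, the component $Y$ is approved by all of $F$ for some $k$. Proposition 3(1) concludes. ∎

## 4 Long-run goals

We use two standard facts [6, 10]. Every ω-regular set is recognised by a deterministic parity automaton. In a finite game with an ω-regular goal, one can decide whether the agent wins and compute a winning strategy when she does.

Our automata have priorities on transitions, and all their states are reachable. Such an automaton recognises a prefix-independent set exactly when all its states accept the same words. This is decidable. So we can fix an effective list $\mathcal A_1,\mathcal A_2,\dots$ of automata whose languages $L_1,L_2,\dots$ are all the long-run goals over $M$. We write $Q_i$ for the set of states of $\mathcal A_i$. Along a path, an automaton reads each state as it is entered.

**Theorem 1.** *On every finite arena, the family of all long-run goals has a computable complete library. If $F$ is compatible and $r=\max F$, every $F$-play has fewer than $r+2^r$ conflicts.*

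The modules will follow a common default strategy for the goals announced so far. A module announces its goal by departing from the default at a step reserved for it. The environment can forge announcements, but module $i$ opposes every announcement before time $i$. So a forgery at time $t$ is possible only if all modules present have index at most $t$. If the announced goals ever become incompatible, Proposition 4 can therefore take over.

The remaining danger is an infinite sequence of compatible announcements. Each of them changes the default, and the limit play might satisfy none of the goals. We guard against this with a stack of counters.

### 4.1 Configurations

Fix a computable sequence $(e_j,d_j)_{j\geq1}$ in which every pair of an index and an odd number occurs infinitely often.

**Definition 5 (Configurations).** The finite sets $C_j$ of *configurations of height $j$* are given by
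$$C_0=M,\qquad b_j=|C_{j-1}|\cdot|Q_{e_j}|,\qquad C_j=C_{j-1}\times Q_{e_j}\times\{-1,0,\dots,b_j,\infty\}.$$
The last two components form *level $j$*. They are a state of $\mathcal A_{e_j}$ and a *counter*. We write $c|_j$ for the truncation of $c$ to height $j$.

A step in the arena updates the arena state and the automaton states. If the counter of level $j$ lies in $\{0,\dots,b_j\}$, it decreases by one when $\mathcal A_{e_j}$ emits $d_j$, and it becomes $\infty$ when $\mathcal A_{e_j}$ emits a larger priority. In all other cases it is unchanged.

**Definition 6 (Feasibility).** Let $\Gamma$ be a finite set of indices. A configuration $c$ is *$\Gamma$-feasible* if the agent has a deterministic strategy from the state of $c$ whose outcomes all lie in $L_\Gamma$ and never have a counter equal to $-1$. Such a strategy is a *witness*.

Feasibility is decidable and witnesses are computable, since the condition is an ω-regular goal in a finite game. Feasibility has two immediate properties.

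- It is preserved when the configuration is truncated or $\Gamma$ is made smaller.
- It is preserved by every step that follows a witness, and in particular by every move of the environment. This uses prefix-independence.

The next proposition adapts the counting behind progress measures and permissive strategies [12, 5]. Its point is that the bound $b_j$ does not depend on the other goals in $\Gamma$.

**Proposition 6.** *If $e_j\in\Gamma$ and $c\in C_{j-1}$ is $\Gamma$-feasible, then $(c,q,b_j)$ is $\Gamma$-feasible for every $q\in Q_{e_j}$.*

*Proof.* Write $\mathcal A=\mathcal A_{e_j}$ and $d=d_j$. Let $U$ be the set of pairs $(c,q)\in C_{j-1}\times Q_{e_j}$ such that $c$ is $\Gamma$-feasible. Let $Y_0=\emptyset$. For $1\leq x\leq b_j$, let $Y_x$ be the set of pairs such that $(c,q,x)$ is $\Gamma$-feasible. These sets increase with $x$ and are contained in $U$. Since $|U|\leq b_j$, it suffices to show that $Y_{x+1}\neq Y_x$ whenever $x<b_j$ and $Y_x\neq U$.

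Take $(c,q)\in U\setminus Y_x$ and a witness $\sigma$ for $c$. Call a finite path from $(c,q)$ *bad* if it follows $\sigma$, emits no priority above $d$, and ends outside $Y_x$. The path with no steps is bad.

Suppose that every bad path had a bad extension emitting a further $d$. In the limit we would obtain an outcome of $\sigma$ that $\mathcal A$ rejects from $q$. This is impossible, because $\mathcal A$ recognises $L_{e_j}\supseteq L_\Gamma$ from every state. So some bad path $\rho$ has no such extension. Let $u\notin Y_x$ be its endpoint.

Start from $u$ with counter $x+1$, and play as $\sigma$ does after $\rho$. If $d$ is emitted before any larger priority, then the pair reached at its first emission is in $Y_x$, and the counter is $x$. At that point, switch to a witness for this configuration. Otherwise, keep following $\sigma$.

No counter reaches $-1$, and all outcomes are in $L_\Gamma$ by prefix-independence. Hence $u\in Y_{x+1}\setminus Y_x$. ∎

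### 4.2 The library

All modules compute the same data from the track. At time $t$, these are:

- a compatible set $\Gamma\subseteq\{1,\dots,t\}$ of *announced* indices;
- a $\Gamma$-feasible configuration $c$, of some height $m$, whose arena state is the current one;
- a witness $\sigma$, which the track has followed since it was chosen;
- a queue holding the indices of $\{1,\dots,t\}\setminus\Gamma$.

Initially $\Gamma=\emptyset$ and $c=s_0$. Index $t$ enters at the back of the queue at time $t$.

**The speaker.** Suppose that the current state is in $M_a$, and let $\beta$ be the move of $\sigma$. For each $i$ in the queue, let $h_i$ be the largest $j\leq\min(i,m)$ such that $c|_j$ is $(\Gamma\cup\{i\})$-feasible. Put $h_i=0$ if there is no such $j$.

Call $i$ a *candidate* if some move other than $\beta$ takes $c|_{h_i}$ to a $\Gamma$-feasible configuration. The first candidate in the queue, if any, is the *speaker*, and it is sent to the back of the queue. Let $\alpha$ be the first move that makes it a candidate.

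**The modules.** If there is no speaker, every module allows $\{\beta\}$. Otherwise,
$$\mu_i(\tau)=\begin{cases}\{\alpha\}&\text{if $i$ is the speaker,}\\ \{\beta\}&\text{if } i>t,\\ \{\alpha,\beta\}&\text{otherwise.}\end{cases}$$

**The update.** Every step updates $c$. If the step is a move of the environment, or is $\beta$, then $c$ remains $\Gamma$-feasible and nothing more is done. Any other step is a *deviation*, and is followed by these operations.

1. If there is a speaker and $\alpha$ was played, the speaker leaves the queue and joins $\Gamma$.
2. If $\Gamma$ is now incompatible, the *final phase* begins. From then on the modules run the library of Proposition 4 for $L_1,\dots,L_t$. Those of larger index approve no entry.
3. Otherwise, *cut* $c$ to the largest height $j$ at which it is $\Gamma$-feasible. Height $0$ qualifies, since $\Gamma$ is compatible. Then *add* a fresh level $j+1$. Its automaton state is the one reached by $\mathcal A_{e_{j+1}}$ on the whole track. Its counter is $b_{j+1}$ if $e_{j+1}\in\Gamma$, and $\infty$ otherwise. Choose a new witness $\sigma$.

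The configuration obtained in operation 3 is $\Gamma$-feasible. This is clear if the new counter is $\infty$, and follows from Proposition 6 otherwise. So the modules are defined on all tracks, and $\mu_i(\tau)$ is computable from $\mathcal M$, $i$ and $\tau$.

### 4.3 Proof of Theorem 1

Fix a compatible set $F$, let $r=\max F$, and let $\pi$ be an $F$-play.

**Step 1: conflicts and announcements.** Consider the steps before the final phase. A conflict requires one module of $F$ to allow only $\alpha$ and another to allow only $\beta$. So it requires the speaker to be in $F$ and the time to be less than $r$. This gives at most $r$ conflicts, and the following facts.

(a) *Every index announced before time $r$ is in $F$.* At such a time, module $r$ allows only $\beta$. So a deviation requires a conflict, and the speaker is then in $F$.

(b) *From time $r$ on, every deviation announces the speaker, and a speaker in $F$ is always announced.* This holds because there is no conflict at those times.

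(c) *Each $i\in F$ is a candidate only finitely often.* Otherwise $i$ stays in the queue for ever. Whenever it is a candidate without being the speaker, the number of indices ahead of it decreases. This number increases only when $i$ is the speaker. So $i$ is the speaker at some time after $r$, and it leaves the queue by (b), a contradiction.

**Step 2: the final phase.** Suppose that a deviation at time $t$ starts the final phase. Then $\Gamma$ is incompatible, so $\Gamma\not\subseteq F$. By (a), $t\geq r$, and hence $F\subseteq\{1,\dots,t\}$. By Proposition 4, $\pi\in L_F$ and there are fewer than $2^r$ further conflicts.

The bound on conflicts is now proved in all cases. It remains to show that $\pi\in L_F$ when the final phase never starts.

**Step 3: each level is removed finitely often.** Consider a deviation at a time at least $r$ that cuts the configuration from height $m$ to a height $j<m$. By (b), it announces an index $i$. Let $\Gamma$ be the set announced before it, and let $c$ and $c'$ be the configurations just before and just after the move.

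Say that this deviation *eliminates* a configuration if that configuration is $\Gamma$-feasible but not $(\Gamma\cup\{i\})$-feasible. We claim that if $i>j$, it eliminates a configuration of height $j+1$.

- If $h_i\geq j+1$, then $c'|_{j+1}$ is $\Gamma$-feasible by the choice of $\alpha$. It is not $(\Gamma\cup\{i\})$-feasible, since the cut goes down to $j$.
- If $h_i\leq j$, note that $j+1\leq\min(i,m)$. So $c|_{j+1}$ is not $(\Gamma\cup\{i\})$-feasible, by the definition of $h_i$. It is $\Gamma$-feasible because $c$ is.

Each index is announced at most once. Each configuration is eliminated at most once, since $\Gamma$ only grows. So from time $r$ on, at most $j+|C_{j+1}|$ deviations cut from a larger height to $j$. Level $\ell$ is removed only by such cuts with $j<\ell$, hence finitely often.

**Step 4: plays with infinitely many deviations.** Every deviation adds a level. By Step 3, each level is added finitely often. So the heights are unbounded, and every level is present at arbitrarily late times. By Step 3 again, every level is eventually present and never removed afterwards.

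Let $i\in F$. We first show that $i$ is announced. Suppose not, and consider a deviation after time $r$ and after levels $1,\dots,i$ have become permanent. Its move differs from $\beta$. Since level $i$ survives the cut, this move takes $c|_i$ to a configuration that is feasible for the new announced set, and hence for the old one. As $h_i\leq i$, the index $i$ is a candidate at this step. This happens infinitely often, contradicting (c).

Now suppose that $\pi\notin L_i$. The largest priority $d$ that $\mathcal A_i$ emits infinitely often is then odd. Choose a time $T$ by which $i$ is announced and after which $\mathcal A_i$ emits nothing above $d$. Choose $\ell>T$ with $(e_\ell,d_\ell)=(i,d)$.

The height grows by at most one per step, so level $\ell$ is added for the last time after $T$. Its counter is then $b_\ell$. This counter never becomes $\infty$, and $d$ is emitted infinitely often, so it reaches $-1$. Since the level is never removed again, this contradicts the feasibility of the current configuration. Hence $\pi\in L_F$.

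**Step 5: plays with finitely many deviations.** From some time on, $\Gamma$ and $m$ are constant and $\pi$ follows one witness. So $\pi\in L_\Gamma$. Let $i\in F\setminus\Gamma$. By $(\ast)$, we may assume that $\pi$ visits branching states infinitely often.

By (c), we can choose a visit to a branching state, after time $r$ and after all deviations, from which on $i$ is never a candidate. At that visit $h_i\geq1$. Indeed, all configurations of height $0$ are $\Gamma$-feasible, so $h_i=0$ would make $i$ a candidate. Thus $c|_{h_i}$ is $(\Gamma\cup\{i\})$-feasible at that time.

Consider this or any later time at which $c|_{h_i}$ is $(\Gamma\cup\{i\})$-feasible, and take any witness. If the agent is to move, the move of this witness takes $c|_{h_i}$ to a $\Gamma$-feasible configuration. Since $i$ is not a candidate, it must be $\beta$, which is the move played. So, whoever moves, the next step of $\pi$ follows the witness and preserves $(\Gamma\cup\{i\})$-feasibility at this height.

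It follows that $h_i$ never decreases. As $h_i\leq m$, it is eventually constant. Take a witness for $c|_{h_i}$ and $\Gamma\cup\{i\}$ at that point. By the previous paragraph, $\pi$ follows it for ever. Hence $\pi\in L_i$, and therefore $\pi\in L_F$. ∎

## 5 Comparison with other classes of goals

A *recurrence goal* is given by a set $W\subseteq M^*$, and requires infinitely many prefixes of the play to lie in $W$. An example is $\Box(p\rightarrow\Diamond q)$, which is not prefix-independent. For such goals no counters are needed.

**Proposition 7.** *Every countable family of recurrence goals has a complete library.*

*Proof.* Let $W_i$ define $L_i$. Use the library of Sect. 4.2 without configurations. After a deviation that leaves $\Gamma$ compatible, let $\sigma$ ensure $L_\Gamma$ after the current track, and begin a *pause*. The pause lasts until a new prefix in $W_i$ has appeared for each $i\in\Gamma$. There is no candidate during a pause. Outside pauses, all indices in the queue are candidates at branching states, and none is a candidate elsewhere.

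During a pause an $F$-play follows $\sigma$, so the pause ends. Steps 1 and 2 are unchanged. Suppose that the final phase never starts. By $(\ast)$, we may also assume that there are infinitely many visits to branching states.

Infinitely many of these visits lie outside pauses: deviations occur only outside pauses, and if there are finitely many deviations then the last pause ends. By (c), every $i\in F$ is therefore announced. If there are finitely many deviations, the play follows the last default and is in $L_F$. If there are infinitely many, each sufficiently late pause gives a new prefix in $W_i$ for every $i\in F$. ∎

Theorem 1 and Proposition 7 cannot be merged, as the first example below shows.

**Proposition 8.** *Complete libraries need not exist under any one of the following changes to Theorem 1:*

1. *the goals are ω-regular but need not be prefix-independent;*
2. *the goals form a countable prefix-independent family but need not be ω-regular;*
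3. *the arena may be infinite, the goals being prefix-independent LTL formulas;*
4. *compatibility only requires $L_F$ to be enforceable from $s_0$;*
5. *each module must have finite memory.*

*Proof.* Write $p^N$ for "$p$ holds at $N$ consecutive positions starting now". For (1)–(3), we give goals whose finite subsets are compatible but which no single play satisfies. Proposition 1(2) then excludes a complete library.

(1) In $\mathcal M_1$, take the long-run goal $\Diamond\Box\neg p$ and the recurrence goals $\Diamond p^N$ for $N\geq1$.

(2) In $\mathcal M_1$, take "the blocks of consecutive $p$ have bounded length" and $\Box\Diamond p^N$ for $N\geq1$.

(3) Let the agent own all states. Take states $u_1,u_2,\dots$ labelled $q$, with edges in both directions between neighbours. Link $u_k$ in both directions to a separate directed cycle of $k+1$ states. Exactly $k$ of these satisfy $p$, and none satisfies $q$. Take $\Diamond\Box\neg q$ and $\Box\Diamond p^N$ for $N\geq1$. A long enough cycle serves any finite subset, but the first goal confines the play to one cycle.

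(4) Let the agent own all states. The state $s_0$ has successors $u,v$. The successors of $u$ are $u_0,u_1$, and the states $u_0,u_1,v$ have only self-loops. For $b\in\{0,1\}$, take the goals $A_b=\Box\Diamond(u_b\vee v)$ and $B_b=\Box\Diamond u_b$.

The module of $A_b$ must allow $u$ at $s_0$. Otherwise the move $v$ would be possible for the pair $\{A_b,B_b\}$, which is enforceable from $s_0$. So the move $u$ is possible for $\{A_0,A_1\}$. This pair is enforceable from $s_0$ through $v$, but it fails after $u$.

(5) In $\mathcal M_1$, suppose that the module of $\Box\Diamond p$ is computed by a finite automaton with $N$ states. Then none of its outcomes has $N+1$ consecutive positions with $\neg p$. Otherwise a loop could be repeated, giving an outcome that violates $\Box\Diamond p$.

Bind this module first and the module of $\Box\Diamond(\neg p)^{N+1}$ second. The two goals are compatible, but every outcome violates the second. This contradicts Proposition 1(1). ∎

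## 6 Conclusion

We have shown that the composition of strategies in USL supports modular synthesis. In a finite turn-based game, one strategy per long-run goal serves every compatible combination of such goals. Some rule for conflicts is needed, by Proposition 2. Any rule works for finitely many modules, and the priority rule of [7] also works for infinite sequences of bindings.

Permissive strategies for parity games go back to Bernet, Janin and Walukiewicz [5], whose strategies contain all memoryless winning behaviours. Klein, Baier and Klüppelholz [13] obtain most general controllers by adding fairness constraints. Anand, Nayak and Schmuck [2] obtain templates that are fast to compute and combine, at the price of completeness. De Giacomo, Maubert and Murano [9] add refinement of non-deterministic strategies to Strategy Logic and study its model checking.

Run-time composition of independently built policies is the subject of auction-based scheduling [4] and decoupled planning [3]. In the latter, a scheduler selects one policy at each step of a walk on a graph. With a random scheduler and shared conventions, the objectives hold almost surely. For parity objectives, the policies are also told which of them was selected. Our library is a shared convention too, but all modules are consulted at each step, so the two models differ. In ours there may be an opponent, the guarantee holds on every play, and the modules observe only the play.

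Two further ideas are borrowed. Passing information through the moves themselves is familiar from uncoupled procedures in game theory [11]. Steps 3 and 4 follow the pattern of finite-injury arguments in computability theory [15].

The general library is computable, but we make no claim that it is efficient. It would be useful to know which games with an opponent admit libraries as cheap as that of Proposition 5. Our modules also need to be bound from the start and to see the moves that are played. We leave open the case of concurrent games in which the next state does not reveal the agent's choice.
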